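# A short proof of strong duality for quadratic programs with affine multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani introduced a dual for non-convex quadratic programs over polytopes in which the multipliers are affine functions, and showed that it has no gap. We give a shorter proof of this theorem. An optimal dual solution is written down in one formula, from a primal minimizer and a left inverse of the constraint matrix. The argument uses only elementary linear algebra and treats polytopes of all dimensions at once. As a supplement, we replace the continuity argument behind the associated branch and cut method with an explicit error bound.

**Keywords** Non-convex quadratic programming · Strong duality · Affine multipliers · Concave quadratic programming

## 1 Introduction

This paper concerns the quadratic program

$$
\begin{array}{ll}
\min & q(x)=x^TQx+2c^Tx\\
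\text{s.t.} & Ax\le b,
\end{array}
\tag{QP}
$$

with data $Q=Q^T\in\mathbf R^{n\times n}$, $c\in\mathbf R^n$, $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$. Our standing assumption is that $X=\{x: Ax\le b\}$ is a polytope, by which we mean that it is nonempty and bounded. The matrix $Q$ may be indefinite, the constraints may be redundant, and $X$ may have empty interior.

If $Q$ has a negative eigenvalue, the Lagrangian of (QP) is unbounded below for every choice of constant multipliers. One remedy is to let the multipliers depend on $x$. Sturm and Zhang [8] used an affine multiplier to extend the S-lemma. Zamani [9] attached an affine multiplier to each constraint of (QP) and proved that the resulting dual has the same optimal value as (QP); see Theorem 1 in [9]. This is the theorem that we reprove.

The proof in [9] has three ingredients. It reduces the problem to a full-dimensional polytope. It then invokes the fact that the rows $(A_i,\,-b_i)$ of such a polytope span $\mathbf R^{n+1}$. Finally, it shows by an orthogonality argument that a linear map into the symmetric matrices of order $n+1$ is onto. We know of no other proof. The strong duality results in the later papers [5, 10] concern conic relaxations and their duals.

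Our proof replaces the spanning fact with an equally elementary one that holds for every polytope, and it dispenses with the other two ingredients. From [9] we keep the idea of making the Lagrangian constant. Two other techniques are related to ours. Coordinates are written as linear combinations of the constraint functions in Powers and Reznick's proof [4] of Handelman's theorem [1], for polytopes with nonempty interior. Left inverses are used by Nie [3] to express KKT multipliers as polynomials.

Section 2 contains the complete proof of strong duality. Section 3 is a supplement on the convergence of the method proposed in [9] for concave programs.

### 1.1 Notation

We write $A_i$ for row $i$ of $A$, $I$ for the identity matrix and $e$ for the all-ones vector. Inequalities between vectors are componentwise, and norms and diameters are Euclidean. As in [9], $P[x]$ is the set of polynomials that are nonnegative on $\mathbf R^n$, and $\mathcal A_+(X)$ is the set of affine functions that are nonnegative on $X$. Results of [9] are numbered as in its arXiv version.

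## 2 Strong duality for quadratic programs

The dual of (QP) proposed in [9] is

$$
\begin{array}{ll}
\max & \ell\\
\text{s.t.} & q(x)-\ell+\alpha(x)^T(Ax-b)\in P[x],\\
& \alpha(x)^T(Ax-b)\le 0,\quad x\in X.
\end{array}
\tag{D}
$$

Its variables are the scalar $\ell$ and the vector $\alpha=(\alpha_1,\dots,\alpha_m)^T$ of affine functions on $\mathbf R^n$. We begin with a lemma about the constraints alone.

**Lemma 1** *Let $X$ be a polytope and let $\bar x\in X$. Then there is a matrix $M\in\mathbf R^{n\times m}$ with $MA=I$ and $Mb=\bar x$.*

*Proof* We must show that the rows of $(I\ \ \bar x)$ lie in the row space of $(A\ \ b)$. Equivalently, we must show that $Ad+tb=0$ implies $d+t\bar x=0$, for $d\in\mathbf R^n$ and $t\in\mathbf R$. Changing the sign of $(d,t)$ if necessary, let $t\ge0$. Then

$$
A(d+t\bar x)=t(A\bar x-b)\le 0,
$$

so $\bar x+\theta(d+t\bar x)\in X$ for all $\theta\ge0$. As $X$ is bounded, $d+t\bar x=0$. ∎

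**Theorem 1** *If $X$ is a polytope, then (D) attains its maximum, and this maximum equals the minimum of (QP).*

*Proof* Let $\bar x$ minimize $q$ on the compact set $X$. If $(\ell,\alpha)$ is feasible for (D), then its two constraints, evaluated at $\bar x$, give $\ell\le q(\bar x)$.

Take $M$ from Lemma 1, so that $M(Ax-b)=x-\bar x$, and define the affine multipliers

$$
\bar\alpha(x)=-M^T\big(Q(x+\bar x)+2c\big).
\tag{1}
$$

Since $Q$ is symmetric, for every $x\in\mathbf R^n$ we have

$$
\bar\alpha(x)^T(Ax-b)=-\big(Q(x+\bar x)+2c\big)^T(x-\bar x)=q(\bar x)-q(x).
$$

The right side is nonpositive on $X$, which is the second constraint of (D). With $\ell=q(\bar x)$, the polynomial in the first constraint is identically zero. Hence $(q(\bar x),\bar\alpha)$ is feasible, and therefore optimal. ∎

It is worth explaining why no reduction of dimension is needed. Lemma 1 in [9] represents *every* quadratic function as $\alpha(x)^T(Ax-b)$, and this is not possible for all polytopes. For the system $x\le0$, $-x\le0$ in $\mathbf R$, the constant $1$ has no such representation. The proof in [9] passes to the affine hull of $X$. The multipliers found there must then be carried back to $\mathbf R^n$, where the first constraint of (D) is imposed, and that step is left to the reader. Duality, however, only requires a representation of $q-q(\bar x)$. This function vanishes at a point of $X$, and (1) represents it on all of $\mathbf R^n$ directly.

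The next example gives the multipliers for a polytope with empty interior.

*Example 1* Describe the standard simplex by $-x\le0$, $e^Tx\le1$ and $-e^Tx\le-1$. The matrix $M=(\bar xe^T-I\ \ \ \bar x\ \ \ 0)$ satisfies $MA=I$ and $Mb=\bar x$. With $g(x)=Q(x+\bar x)+2c$, formula (1) assigns to the three groups of constraints the multipliers

$$
g(x)-\big(\bar x^Tg(x)\big)e,\qquad -\bar x^Tg(x),\qquad 0.
$$

In general one may take $M=(I\ \ \bar x)(A\ \ b)^+$, where $^+$ denotes the Moore–Penrose inverse. Formula (1) involves a global minimizer, so it does not make (D) easier to solve.

## 3 An error bound for concave quadratic programs

In this section $Q$ is negative semi-definite and $\tau=-\operatorname{trace}(Q)$. The branch and cut method of [9] bounds $q$ on a polytope $\Delta=\{x:\bar Ax\le\bar b\}$ by the restricted dual

$$
\beta(\Delta)=\sup\big\{\ell:\ q(x)-\ell+\alpha(x)^T(\bar Ax-\bar b)\in P[x],\ \ \alpha_i\in\mathcal A_+(\Delta)\text{ for all }i\big\}.
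$$

Evaluating the constraints on $\Delta$ gives $\beta(\Delta)\le\min_\Delta q$. In [9], the gap is shown to vanish with the diameter of $\Delta$ by proving that the value of a parametric semi-definite program is continuous. Here too, one can write down the multipliers instead.

We use the affine form of Farkas' lemma [7, Corollary 7.1h]: every $f\in\mathcal A_+(\Delta)$ can be written as $f(x)=\lambda_0+\lambda^T(\bar b-\bar Ax)$ with $\lambda_0\ge0$ and $\lambda\ge0$. If $\min_\Delta f=0$, evaluation at a minimizer shows that $\lambda_0=0$. The affine underestimator in the next proof and its error estimate are classical; see Kalantari and Rosen [2] and Rosen and Pardalos [6].

**Proposition 1** *For every polytope $\Delta$,*

$$
\beta(\Delta)\ge\min_\Delta q-\frac{\tau}{4}\operatorname{diam}(\Delta)^2.
$$

*Proof* Write $Q=-\sum_jv_jv_j^T$, so that $\sum_j\|v_j\|^2=\tau$. Let $[l_j,h_j]$ be the range of $v_j^Tx$ on $\Delta$, and put

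$$
p(x)=\sum_j(v_j^Tx-l_j)(h_j-v_j^Tx)\le\frac14\sum_j(h_j-l_j)^2\le\frac\tau4\operatorname{diam}(\Delta)^2 .
$$

The function $q-p$ is affine. Its minimum $\ell$ on $\Delta$ is at least $\min_\Delta q-\frac\tau4\operatorname{diam}(\Delta)^2$. By Farkas' lemma there are vectors $\lambda,\mu^j\ge0$ with

$$
q(x)-p(x)-\ell=\lambda^T(\bar b-\bar Ax),\qquad h_j-v_j^Tx=(\mu^j)^T(\bar b-\bar Ax).
$$

The components of $\alpha(x)=\lambda+\sum_j(v_j^Tx-l_j)\mu^j$ belong to $\mathcal A_+(\Delta)$, and $q(x)-\ell+\alpha(x)^T(\bar Ax-\bar b)$ is identically zero. Thus $\beta(\Delta)\ge\ell$. ∎

Algorithm 1 of [9] starts from the node $X$, with a tolerance $\epsilon>0$, and keeps the best recorded feasible value $u$. A node $\Delta$ is fathomed if $\beta(\Delta)\ge u-\epsilon$. Otherwise a vertex $z$ of $\Delta$ is computed, a cut may remove some points at which $q\ge u-\epsilon$, and what remains is split into two nodes. We work under two conditions.

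- (a) For every $\delta>0$ there is a depth at which no node has diameter greater than $\delta$.
- (b) When $z$ is computed, $u$ is replaced with $\min\{u,q(z)\}$.

Condition (a) is also required for the convergence theorem of [9] (Theorem 5). It is asserted there that random branching satisfies it almost surely, and we do not prove that assertion. Update (b) is absent from the pseudocode in [9]. We add it because the fathoming test compares $\beta(\Delta)$ with $u$, whereas the estimates here and in [9] compare it with $\min_\Delta q$.

**Theorem 2** *Under (a) and (b), the algorithm stops after finitely many nodes, with $u\le\min_Xq+\epsilon$.*

*Proof* Let $L$ be a Lipschitz constant of $q$ on $X$. Choose $\delta>0$ with $L\delta+\tau\delta^2/4\le\epsilon$, and let $k$ be a depth given by (a). Let $\Delta'$ be a node of depth $k+1$, and let $z$ be the vertex computed at its parent. When $\Delta'$ is tested, (b) and Proposition 1 give

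$$
u\le q(z)\le\min_{\Delta'}q+L\delta\le\beta(\Delta')+\epsilon .
$$

So $\Delta'$ is fathomed, and the binary tree of nodes is finite. Each point of $X$ lies in a fathomed node or has been removed by a cut. Since $u$ never increases, its final value satisfies $q\ge u-\epsilon$ on $X$. ∎
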